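# How many trajectories does RL fine-tuning need? Sharp oracle inequalities for diffusion models with arbitrary function classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the optimal value function for KL-regularized fine-tuning of a known diffusion, using $n$ trajectories with $K$ noisy rewards each. Mou (2025) proved an oracle inequality for this problem for convex classes and uniformly elliptic diffusions, with the approximation error measured in a stronger norm than the estimation error. We remove convexity, ellipticity and density regularity, and put the same Sobolev norm on both sides. The new inequality holds for every $K\ge1$. Its leading constant is arbitrarily close to one once $K$ exceeds a threshold independent of $n$. Its statistical error is smaller, and a minimax lower bound matches its sample complexity up to an iterated logarithm added to the entropy.

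## 1 Introduction

Reward-guided fine-tuning adds a drift to a pre-trained diffusion model, so as to increase a reward while staying close to the original path law [UZB+24]. The optimal drift is determined by the gradient of a value function. The statistical task is therefore to learn this function in a first-order Sobolev norm, although neither the function nor its gradient is observed.

In regression, the standard guarantee for a class $\mathcal F$ is an oracle inequality
$$\|\widehat f-f^*\|\le \mathsf a\,\inf_{f\in\mathcal F}\|f-f^*\|+\varepsilon_n(\mathcal F).\tag{1}$$
Mou [Mou25] obtained a version of (1) for fine-tuning, by solving a variational inequality derived from the Hamilton–Jacobi–Bellman (HJB) equation. In that result, the norm on the right contains a time derivative that is absent on the left, and $\mathsf a$ depends on the regularity of the model's densities. The class must be convex, and the non-convex case is posed there as an open direction. No lower bound is given. This leaves the following question.

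> *Does (1) hold for arbitrary classes, in a single norm and with $\mathsf a$ close to one? If so, how many trajectories are needed?*

Our contributions are as follows.

- We cut each trajectory at random times generated by the observed rewards. The temporal-difference (TD) errors of the pieces estimate the Sobolev inner product $\langle f^*-f,h\rangle$, with a relative bias exponentially small in $K$. No time derivative or second derivative is used.
- From this statistic we obtain (1) for arbitrary bounded classes (Theorem 1). Accuracy $\varepsilon$ requires about $\{\tau^4+\sigma^2/(K\varepsilon^2)\}\,\mathsf H$ trajectories, where $\mathsf H$ is a local entropy, $\tau$ a moment ratio and $\sigma$ a noise level. The constants do not depend on the dimension or on the diffusion.
- We show that both terms are necessary, and that the leading constant cannot equal one for fixed $K$ (Theorem 2).
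- We give an efficient algorithm for linear features, and a policy whose sub-optimality gap is quadratic in the estimation error.

Section 2 describes the problem, Section 3 states the results, and Section 4 proves the two theorems. Section 5 discusses limitations. The appendix proves the auxiliary results.

**Notations:** We write $|\cdot|$ for the Euclidean norm and $\mathbb B(f,r)$ for a closed ball. A set is *$r$-separated* if its distinct points are at distance more than $r$. Along a trajectory, $h_t$ abbreviates $h_t(X_t)$. Constants may change from line to line.

### 1.1 Related work

**Fine-tuning and guidance:** The closest work is [Mou25], whose data model we use. Its sequel [Mou26] treats unknown dynamics, again with convex classes and ellipticity. Several papers study terminal rewards only. Guo, Tang and Xu [GTX26] use martingale and covariation losses. Chang et al. [CDJ+26] prove oracle inequalities for gradient-penalized regression, whose penalty introduces a bias. Suchkov [Suc26] removes this bias with a weak residual penalty and obtains fast rates for neural networks. His bound holds on an interior time window, has dimension-dependent constants, and has a time derivative in its approximation term.

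**Stochastic methods for PDEs:** Subtracting an Itô integral to reduce variance is a known device. It underlies the deep BSDE method [EHJ17], martingale-corrected TD learning [ZHL21], and the losses of [NR23, RB22]. Pairing TD errors with test functions goes back to [BB96], and to [JZ22] in continuous time. Representing a potential by a thinned Poisson process is classical [LS79, BR05]. What we add is the choice of cuts and test functions that recovers the Sobolev inner product when the potential is seen only through $K$ noisy samples.

**Estimation by pairwise tests:** Tests between net points and local entropy come from Le Cam and Birgé [LC73, Bir06]. We use median-of-means tournaments [LM20] in the min–max form of [LL20]. See [Men17, BM25] for related ways of avoiding empirical-process complexities in regression.

## 2 Preliminaries

The pre-trained model is the diffusion
$$dX_t=b_t(X_t)\,dt+\Lambda_t(X_t)^{1/2}dB_t,\qquad X_0\sim p_0,\quad t\in[0,T],$$
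in $\mathbb R^d$, with law $\mathbb P$ and generator $\mathcal A_t$. We assume that the solution is non-explosive and unique in law. The matrix $\Lambda_t$ may be singular. A policy $\pi$ adds the drift $\pi_t$, and the goal is to maximize
$$J(\pi)=\mathbb E^\pi\Big[y(X_T)+\int_0^Tr_t(X_t)\,dt\Big]-\alpha\,D_{\rm KL}(\mathbb P^\pi\,\|\,\mathbb P).$$

### 2.1 The linearized HJB equation

Put $V=-r/\alpha$ and $g=e^{y/\alpha}$. If $v^*$ is the optimal value function, then $f^*=e^{v^*/\alpha}$ solves
$$\partial_tf^*+\mathcal A_tf^*-Vf^*=0,\qquad f^*_T=g,\tag{2}$$
and the optimal policy is $\pi^*=\Lambda\nabla\log f^*$. (In [Mou25] the potential is written as $\alpha r$ rather than $r/\alpha$. Our estimation results use only (2) and bounds on $V$, so they cover either normalization.)

We assume that $f^*$ is bounded and continuous, and is $C^{1,2}$ for $t<T$. For a function $h$, let
$$M^h_t=\int_0^t\nabla h_s^\top\,(dX_s-b_s\,ds).$$
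Itô's formula gives
$$f^*_t=f^*_0+\int_0^tV_sf^*_s\,ds+M^{f^*}_t.\tag{3}$$

As in [Mou25], the running reward is shifted to be negative, so $V\in[v_-,v_+]$ for known $0<v_-\le v_+$. Define
$$\lambda=\tfrac12(v_-+v_+),\qquad \omega=v_+/v_-,\qquad \mu=(v_+-v_-)T.$$
In the notation of [Mou25], $\omega=1+r_{\max}$. If there is only a terminal reward, then $\omega=1$ and $\mu=0$.

**Function spaces:** For Borel functions that are $C^1$ in $x$, set
$$Q(u,h)=u_0h_0+u_Th_T+\int_0^T\big(\lambda u_th_t+\nabla u_t^\top\Lambda_t\nabla h_t\big)dt,$$
$$\langle u,h\rangle=\mathbb E\,Q(u,h),\qquad\|h\|^2=\langle h,h\rangle,\qquad\|h\|_4^4=\mathbb E\big[Q(h,h)^2\big]+\lambda\int_0^T\mathbb E h_t^4\,dt.$$
By (3), $M^{f^*}$ is bounded, so $\|f^*\|<\infty$. Replacing $\lambda$ by $1$ and $\Lambda$ by the identity gives the norm $\|\cdot\|_{\mathscr E}$ of [Mou25]. The two norms are equivalent under uniform ellipticity.

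### 2.2 Observational model

The pre-trained model $(p_0,b,\Lambda)$ is known, and the rewards are not. For each of $n$ independent trajectories, we observe
$$X_0,\qquad(t_k,X_{t_k},R_k)_{k=1}^K,\qquad X_T,\qquad y(X_T).$$
Given the path $X$, the pairs $(t_k,R_k)$ are independent and $t_k$ is uniform on $[0,T]$. Also $\mathbb E[R_k\mid X,t_k]=r_{t_k}(X_{t_k})$ and $-R_k/\alpha\in[v_-,v_+]$.

We preprocess the data in two steps. First, we round $-R_k/\alpha$ at random, without bias, to $U_k\in\{v_-,v_+\}$. The law of $U_k$ given $(X,t_k)$ then depends only on $(t_k,X_{t_k})$. Second, we draw a path from the known conditional law of $X$ given the observed times and states, independently of the $U_k$.

The new path and the pairs $(t_k,U_k)$ have the same joint law as the true path and these pairs. **We may therefore treat the whole path as observed.** This uses no additional rewards. The second step is unnecessary if the learner generated the trajectories and kept them.

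### 2.3 Benchmark: the known oracle inequality

Theorem 1 of [Mou25] states that, for $\delta\le1/(2\log(nK))$, with probability $1-\delta$,
$$\|\widehat f-f^*\|_{\mathscr E}\le c\,\tau_0\inf_{f\in\mathcal F}\|f-f^*\|_{\mathscr V}+\rho^*+\rho^{\rm cross}+\rho^{\rm smpl}.\tag{4}$$
Here $\|h\|_{\mathscr V}^2=\|h\|_{\mathscr E}^2+\int_0^T\mathbb E(\partial_th_t)^2dt$, and the three critical radii are defined through Dudley integrals in several norms.

The diffusion is assumed uniformly elliptic, with moment bounds on its coefficients and on derivatives of its densities. The class is assumed convex, with bounded time derivatives and second derivatives. Differences $h\in\mathcal F-\mathcal F$ must satisfy an interpolation inequality, a moment comparison with constant $\tau_0$, and $\|h\|_{\mathscr V}\le\kappa\|h\|_{\mathscr E}$.

## 3 Main results

We first construct a statistic for the inner product $\langle f^*-f,h\rangle$, and then build an estimator from it. Lower bounds, computation and policy guarantees follow.

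### 3.1 A population-level identity for the Sobolev inner product

Consider one trajectory. We cut $[0,T]$ by one of two schemes. Both start from an independent Poisson process of rate $\lambda_0$, whose points are called *base cuts*.

- **Scheme I** ($K\ge1$). Take $\lambda_0=\lambda$ and $K_1=N=0$. Use only the base cuts.
- **Scheme II** ($K\ge2$). Take $\lambda_0=v_-$ and $K_1=\lfloor K/2\rfloor$, and draw an independent $N\sim\mathrm{Poisson}(\mu)$. If $N\le K_1$, add a *reward cut* at each $t_k$ with $k\le N$ and $U_k=v_+$. If $N>K_1$, the statistic below is set to zero.

Let $0=s_0<s_1<\dots<s_\ell<s_{\ell+1}=T$, where $s_1,\dots,s_\ell$ are the cuts. Write $I_j=(s_j,s_{j+1}]$, and let $M^h(I_j)$ be the increment of $M^h$ over $I_j$. The remaining rewards define a measure whose conditional mean given $X$ is $V_s\,ds$:
$$\widehat V(ds)=\lambda\,ds+\frac T{K-K_1}\sum_{k>K_1}(U_k-\lambda)\,\delta_{t_k}(ds).$$
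Let $\widetilde f$ equal $f$ for $t<T$ and $g$ at $t=T$. For $0\le j\le\ell$, define
$$\mathrm{TD}_j(f)=\widetilde f_{s_{j+1}}-f_{s_j}-M^f(I_j)-\int_{I_j}f_s\,\widehat V(ds),\qquad\Phi_j(h)=\chi_jh_{s_j}+M^h(I_j).$$
Here $\chi_0=1$. For $j\ge1$, $\chi_j=\chi:=\lambda/\lambda_0$ at a base cut and $\chi_j=0$ at a reward cut. Finally, put $\mathrm{TD}_{\ell+1}(f)=g(X_T)-f_T$ and $\Phi_{\ell+1}(h)=h_T$, and let
$$S(f,h)=\mathbf 1\{N\le K_1\}\sum_{j=0}^{\ell+1}\mathrm{TD}_j(f)\,\Phi_j(h).$$
This statistic is linear in $h$. Below, $C_\omega$ denotes a constant depending only on $\omega$.

**Lemma 1.** *If $f$ is bounded and $\|f\|,\|h\|<\infty$, then*
$$\big|\mathbb ES(f,h)-\langle f^*-f,h\rangle\big|\le\gamma\,\|f^*-f\|\,\|h\|,$$
*where $\gamma=\frac{\omega-1}{\omega+1}$ in Scheme I and $\gamma=C_\omega e^{\mu-K/4}$ in Scheme II.*

The proof is in Section 4.1. The TD error of a piece has two unwanted terms: the error $f^*-f$ at its right endpoint, and the integral of $V(f^*-f)$ over the piece. In Scheme II the cuts arrive at the unknown rate $V$, and the two terms cancel in expectation.

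### 3.2 Data-driven estimation of the value function

We make one assumption on the class.

> **(BC($L$))** Every $f\in\mathcal F$ is Borel, $C^1$ in $x$, and satisfies $|f|\le L$. Moreover, $\sup_{f\in\mathcal F}\|f\|<\infty$.

**Complexity measures:** Let $\Delta$ be the diameter of $\mathcal F$. The *local entropy* $\mathsf H(\varepsilon)$ is the supremum, over $r\ge\varepsilon$ and $f\in\mathcal F$, of the log-cardinality of an $r/2$-separated subset of $\mathcal F\cap\mathbb B(f,r)$. Define
$$\mathsf H_\delta(\varepsilon)=\mathsf H(\varepsilon)+\log(1/\delta)+\log\log_2(2+\Delta/\varepsilon),$$
$$\tau(\varepsilon)=1\vee\sup\Big\{\frac{\|h\|_4}{\|h\|}:h\in\mathcal F-\mathcal F,\ \|h\|>\varepsilon\Big\},\qquad\sigma^2=\frac{L^2T(v_+-v_-)^2}{v_-}.$$

**The estimator:** Split the trajectories into an odd number $n_b$ of blocks of size $m$. Let $\widehat S(f,h)$ be the median of the block averages of $S(f,h)$.

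For $j\ge0$, let $\mathcal N_j$ be a maximal $2^j\varepsilon$-separated subset of $\mathcal F$, with nearest-point map $\mathsf p_j:\mathcal F\to\mathcal N_j$. Fix a small $\theta>0$. For $f,f'\in\mathcal N_0$, let $j\ge0$ be the least integer with $2^j\varepsilon\ge\theta\|f-f'\|$, and set
$$\widehat d(f,f')=2\,\widehat S\Big(\frac{\mathsf p_jf+\mathsf p_jf'}2,\ \mathsf p_jf'-\mathsf p_jf\Big).$$
This antisymmetric score estimates $\|f-f^*\|^2-\|f'-f^*\|^2$. The estimator is
$$\widehat f\in\arg\min_{f\in\mathcal N_0}\ \max_{f'\in\mathcal N_0}\ \widehat d(f,f').\tag{5}$$
The values of $\theta$, $m$ and $n_b$ are specified in the proof. They do not depend on $f^*$ or on the approximation error.

**Theorem 1.** *For each $\nu\in(0,1)$ there is a constant $C$, depending only on $(\nu,\omega)$, with the following property. Assume (BC($L$)), let $\delta\in(0,1/2]$, and let $\varepsilon>0$ satisfy*
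$$n\ \ge\ C\Big\{\tau(\varepsilon)^4+\frac{\sigma^2}{K\varepsilon^2}\Big\}\,\mathsf H_\delta(\varepsilon).\tag{6}$$
*Then, with probability at least $1-\delta$,*
$$\|\widehat f-f^*\|\ \le\ (1+\nu)\,\mathsf a\,\Big\{\inf_{f\in\mathcal F}\|f-f^*\|+\varepsilon\Big\}.$$
*Here $\mathsf a=\sqrt{2\omega-1}$ for Scheme I with any $K\ge1$, and $\mathsf a=1$ for Scheme II with $K\ge4\mu+C$.*

Section 4.2 contains the proof. The first term of (6) is the cost of identifying a function from noiseless data. The second is the cost of reward noise, and it vanishes when there is only a terminal reward. The ratio $\tau$ affects the sample size but not the leading constant. The approximation error needs no moments beyond the second.

In the setting of [Mou25], the theorem improves (4) in that paper's own norm and radii.

**Corollary 1.** *Assume the hypotheses of (4), with $K\ge2$ and $\delta\le1/2$, and with the constant $c_1$ in the definition of the radii sufficiently large. There is an estimator for which, with probability at least $1-\delta$,*
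$$\|\widehat f-f^*\|_{\mathscr E}\le c\inf_{f\in\mathcal F}\|f-f^*\|_{\mathscr E}+c'\big(\rho^{\rm cross}+\rho^{\rm smpl}\big).$$
*One may take $c=1+\nu$ when $K\ge4\mu+c''$. The constants depend only on $\nu,d,T,v_\pm$ and the ellipticity bounds.*

This is proved in Appendix A.1. The norm $\|\cdot\|_{\mathscr V}$, the leading factor $\tau_0$ and the radius $\rho^*$ have all been removed.

#### 3.2.1 Some concrete examples

**Proposition 1.** *Treat $\nu,\omega,\sigma,\Delta$ as constants.*

*(a) Suppose that $\mathsf H\le D$ and $\tau\lesssim1$ at all scales, and put $D_\delta=D+\log(1/\delta)+\log\log(3nK)$. If $n\gtrsim D_\delta$, then (6) holds with $\varepsilon\asymp\sqrt{D_\delta/(nK)}$. If also $\sigma=0$, it holds with $\varepsilon=\exp(-e^{cn})$.*

*(b) Suppose that $\mathsf H(\varepsilon)\lesssim\varepsilon^{-\beta}$ and $\tau(\varepsilon)^4\lesssim\varepsilon^{-\xi}$ for $\varepsilon\le1$, where $\beta>0$ and $\xi\in[0,2]$. For fixed $\delta$ and large $n$, (6) holds with*
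$$\varepsilon\asymp n^{-1/(\beta+\xi)}+(nK)^{-1/(\beta+2)}.$$
*This rate is minimax optimal over the problems satisfying these bounds.*

The proof is in Appendix A.2. The assumptions of [Mou25] give $\xi=0$. The examples there take $K\asymp n^2$, require $\beta<1$, and have statistical error no smaller than $1/n$. For the same $K$, we obtain $n^{-3/2}$ up to logarithms in the parametric case, and $n^{-3/(2+\beta)}$ in the nonparametric case.

If $|\Lambda^{1/2}\nabla f|$ is uniformly bounded on $\mathcal F$, then $\|h\|_4^4\lesssim\|h\|^2$, so $\xi=2$ is always admissible. For such classes, including Lipschitz neural networks, the condition $n\varepsilon^2\gtrsim\mathsf H_\delta(\varepsilon)$ suffices even when $K=1$. This is the familiar entropy condition for regression with direct noisy observations.

#### 3.2.2 Comparison to the variational inequality

The stronger norm in (4) cannot be removed by a better analysis of the same method. Take $\alpha=1$, $r\equiv-1$, $y\equiv0$ and $T=2\pi$. On functions of time alone, the bilinear form of [Mou25] is $\mathcal B[u,h]=u_Th_T-\int_0^T(u'-u)h\,dt$. For an integer $k\ge1$, consider the convex class
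$$f^{(c)}=f^*+k^{-2}\sin kt+c\,k^{-1}\cos kt,\qquad|c|\le1.$$
Direct integration gives $\mathcal B[f^{(c)}-f^*,\cos kt]=(c-\pi+c\pi)/k$. The population variational inequality therefore selects $c=\pi/(1+\pi)$. Its $\mathscr E$-error has order $k^{-1}$, whereas $c=0$ has error of order $k^{-2}$.

### 3.3 Lower bounds

**Theorem 2.** *There are universal constants $c,C>0$ such that the following statements hold, even if whole paths are observed.*

*(a) Let $K\ge1$ and $D\ge8$ be integers. Let $\tau\ge C$, $\sigma\in[0,2]$, $0<\delta\le1/8$ and $0<\varepsilon\le c/\tau^2$. There are a one-dimensional Brownian model with $\omega\le2$ and noise level $\sigma$, and a class $\mathcal F$ of smooth functions, such that $\Delta\le C\varepsilon$, and $\mathsf H(\cdot)\le D$ and $\tau(\cdot)\le\tau$ at every scale. In this model, any estimator that attains $\|\widehat f-f^*\|\le\varepsilon$ with probability $1-\delta$ whenever $f^*\in\mathcal F$ needs*
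$$n\ge c\Big\{\tau^4+\frac{\sigma^2}{K\varepsilon^2}\Big\}\big\{D+\log(1/\delta)\big\}.$$

*(b) For each $K$ there are $c_K>0$ and a class $\mathcal F$ of two functions of time with the following property. For every $n$ there is a pre-trained model in which every $\mathcal F$-valued estimator satisfies, for some reward with $V\in[1,2]$ and $g=1$,*
$$\Pr\Big(\|\widehat f-f^*\|^2\ge\min_{f\in\mathcal F}\|f-f^*\|^2+c_K\Big)\ge\tfrac13.$$

We prove this in Section 4.3. Part (a) matches (6) simultaneously in $\tau,\sigma,K,\varepsilon,\mathsf H$ and $\delta$, apart from the iterated logarithm in $\mathsf H_\delta$. In part (b) all norms are bounded, so the threshold on $K$ in Theorem 1 must grow as $\nu\to0$. A similar obstruction for projected fixed-point equations appears in [MPW23].

### 3.4 Computing with linear features: an iterative algorithm

The search in (5) can be avoided for finite-dimensional convex classes. Let $\mathcal F$ satisfy (BC($L$)) and be a closed convex subset of the span of orthonormal functions $e_1,\dots,e_D$, with $\|e_i\|_4\le\tau_1$. Starting from $f^{(0)}\in\mathcal F$, iterate
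$$f^{(k+1)}=\mathrm{Proj}_{\mathcal F}\Big(f^{(k)}+\sum_{i=1}^D\widehat S(f^{(k)},e_i)\,e_i\Big),$$
using $n_b$ fresh blocks of size $m$ at each step. A step consists of $D$ medians and one Euclidean projection.

**Proposition 2.** *Let $\bar f=\mathrm{Proj}_{\mathcal F}f^*$, and suppose $\bar\gamma:=\gamma+\nu<1$. If $m\ge C\tau_1^4D^2$ and $n_b\ge8\log(DI/\delta)$, where $C=C(\nu,\omega)$, then with probability at least $1-\delta$,*
$$\|f^{(I)}-\bar f\|\le\bar\gamma^I\Delta+\frac1{1-\bar\gamma}\Big\{\bar\gamma\,\|\bar f-f^*\|+C\sigma\sqrt{\frac D{mK}}\Big\}.$$

The proof is in Appendix A.3. Up to logarithms, this gives the rate $\sqrt{D/(nK)}$ once $n\gtrsim\tau_1^4D^2$.

### 3.5 Sub-optimality gap guarantees

Suppose that $0<f_-\le f^*\le f_+$ for known $f_\pm$; for bounded rewards, the Feynman–Kac formula provides such bounds. Put $\mathsf R=f_+/f_-$ and
$$z^*=\Lambda^{1/2}\nabla\log f^*,\qquad\widehat z=\frac{\Lambda^{1/2}\nabla\widehat f}{\widehat f\vee f_-}.$$
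Let $\widehat Z$ be the stochastic exponential of $\int\widehat z^\top dB$ under $\mathbb P$, which is a functional of the path $X$. Let $\zeta=\inf\{t:\widehat Z_t\ge2\mathsf R\}\wedge T$. We use the plug-in control until time $\zeta$, that is, $\widehat\pi_t=\Lambda_t^{1/2}\widehat z_t\mathbf 1\{t\le\zeta\}$.

**Proposition 3.** *If $|z^*|\le G$, then*
$$J(\pi^*)-J(\widehat\pi)\le\frac{\alpha\,\mathsf R\,(1+3G^2T)(1+G^2/\lambda)}{f_-^2}\,\|\widehat f-f^*\|^2.$$

Appendix A.4 gives the proof. The corresponding bound in [Mou25] has exponent slightly below one. The quadratic effect of KL regularization is known in contextual bandits [ZYGZ24]. Here the stopping rule lets us change measure without losing in the exponent.

## 4 Proofs

### 4.1 Proof of Lemma 1

We first give an equivalent construction of the cuts. Let $\Pi$ be a unit-rate Poisson process on $(0,T)\times(0,v_+]$, independent of $X$ and of the observations with $k>K_1$. Put $W_t=\lambda$ in Scheme I and $W_t=V_t(X_t)$ in Scheme II. A point $(t,z)\in\Pi$ gives a cut at $t$ if $z\le W_t$. It gives a base cut if $z\le\lambda_0$.

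In Scheme II, let $N$ count the points with $z>v_-$. Given $(X,N)$, these points are independent and uniform. One at time $t$ gives a cut with probability
$$\frac{V_t-v_-}{v_+-v_-}=\Pr(U_k=v_+\mid X,t_k=t).$$
This reproduces the law of our cuts on $\{N\le K_1\}$, and also defines cuts on $\{N>K_1\}$.

Let $(\mathcal G_t)$ be the augmented filtration generated by $X$ and by the points of $\Pi$ up to time $t$. The cuts are stopping times, and $M^h$ is a square-integrable martingale whenever $\|h\|<\infty$. Optional stopping gives
$$\mathbb E[M^h(I_j)\mid\mathcal G_{s_j}]=0,\qquad\mathbb E\sum_{j=0}^\ell M^u(I_j)M^h(I_j)=\mathbb E\int_0^T\nabla u_t^\top\Lambda_t\nabla h_t\,dt.\tag{7}$$
Since $\Pi$ is independent of $X$, the second identity also holds conditionally on $\Pi$. The compensation formula gives, for predictable $H$ that is nonnegative or integrable,
$$\mathbb E\sum_{j=1}^\ell H_{s_j}=\mathbb E\int_0^TH_sW_s\,ds.\tag{8}$$

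Let $j(s)$ be the index with $s\in I_{j(s)}$. Put $u=f^*-f$ and $\Psi_{\ell+1}(u)=u_T$. For $j\le\ell$, put
$$\Psi_j(u)=\big\{u_{s_j}+M^u(I_j)\big\}+\int_{I_j}V_su_s\,ds-u_{s_{j+1}}\mathbf 1\{j<\ell\}.$$
Subtracting (3), taken over $I_j$, from $\mathrm{TD}_j(f)$ shows that
$$S(f,h)=\mathbf 1\{N\le K_1\}\big\{\Psi(u)\cdot\Phi(h)-\eta\big\},\qquad\eta=\int_0^Tf_s\,\Phi_{j(s)}(h)\,\{\widehat V(ds)-V_s\,ds\}.\tag{9}$$
Here $\mathbb E[\eta\mid X,\Pi]=0$.

We also need the process
$$\phi_s=\chi_jh_{s_j}+M^h_s-M^h_{s_j}\qquad(s\in I_j).$$
It is adapted and left-continuous, hence predictable, and $\phi_{s_{j+1}}=\Phi_j(h)$. The difference $\Phi_{j(s)}(h)-\phi_s$ is the increment of $M^h$ from $s$ to the next cut or to $T$. Therefore
$$\mathbb E[\Phi_{j(s)}(h)\mid\mathcal G_s]=\phi_s.\tag{10}$$

**Lemma 2.** *The following bounds hold in both schemes.*

*(a) $\mathbb E|\Phi(h)|^2\le\chi\|h\|^2$ and $\mathbb E|\Phi(h)|^4\le C_\omega\|h\|_4^4$.*

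*(b) $\lambda_0\int_0^T\mathbb E\phi_s^2\,ds\le\chi\|h\|^2$ and $\lambda_0\int_0^T\mathbb E\Phi_{j(s)}(h)^2\,ds\le2\chi\|h\|^2$.*

*(c) $\mathbb E[|\Psi(u)|^2\mid N]\le C_\omega\{1+N/(\lambda T)\}\|u\|^2$. In particular, $\mathbb E|\Psi(u)|^2\le C_\omega\|u\|^2$.*

Lemma 2 is proved in Section 4.1.1. The bounds in that proof, together with Cauchy–Schwarz, justify the exchanges of sums and expectations below.

We compute the contributions of the three parts of $\Psi_j(u)$ to $\mathbb E[\Psi(u)\cdot\Phi(h)]$.

- The terms in braces, together with the terminal term, contribute $\langle u,h\rangle$. This follows from (7), because base cuts are independent of $X$ and $\chi\lambda_0=\lambda$.
- By (10), the integrals contribute $\int_0^T\mathbb E[V_su_s\Phi_{j(s)}(h)]\,ds=\int_0^T\mathbb E[V_su_s\phi_s]\,ds$.
- By (8), the right endpoints contribute $-\mathbb E\sum_{j=1}^\ell u_{s_j}\phi_{s_j}=-\int_0^T\mathbb E[W_su_s\phi_s]\,ds$.

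Adding them gives the key identity
$$\mathbb E[\Psi(u)\cdot\Phi(h)]=\langle u,h\rangle+\int_0^T\mathbb E\big[(V_s-W_s)u_s\phi_s\big]\,ds.\tag{11}$$

In Scheme I, the indicator in (9) equals one, $\chi=1$, and $|V-W|\le\gamma\lambda$. By Lemma 2(b), the last term of (11) is at most
$$\gamma\Big(\lambda\int_0^T\mathbb Eu_s^2\,ds\Big)^{1/2}\Big(\lambda\int_0^T\mathbb E\phi_s^2\,ds\Big)^{1/2}\le\gamma\|u\|\|h\|$$
in absolute value.

In Scheme II, the last term of (11) vanishes. The only bias is $-\mathbb E[\mathbf 1\{N>K_1\}\Psi(u)\cdot\Phi(h)]$. We have $\mathbb E[N\mathbf 1\{N>K_1\}]=\mu\Pr(N\ge K_1)$ and $\mu\le2\lambda T$. By Cauchy–Schwarz and Lemma 2(a),(c), the absolute bias is at most
$$C_\omega\Pr(N\ge K_1)^{1/2}\,\|u\|\|h\|.$$
Finally, $\Pr(N\ge K_1)\le e^{-K_1}\mathbb Ee^N\le e^{2\mu-(K-1)/2}$. ∎

#### 4.1.1 Proof of Lemma 2

Note that $1\le\chi\le\omega$.

(a) By (7),
$$\mathbb E|\Phi(h)|^2=\mathbb Eh_0^2+\mathbb Eh_T^2+\chi^2\lambda_0\int_0^T\mathbb Eh_t^2\,dt+\mathbb E\langle M^h\rangle_T\le\chi\|h\|^2.$$
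For the fourth moment, start from
$$|\Phi(h)|^2\le2h_0^2+h_T^2+2\chi^2\sum_{\text{base cuts }t}h_t^2+2\sum_jM^h(I_j)^2.$$
Given $X$, the Poisson sum has second moment $(\lambda_0\int h_t^2dt)^2+\lambda_0\int h_t^4dt$. Its expectation is at most $\|h\|_4^4$. The Burkholder–Davis–Gundy inequalities, applied first to the discrete martingale $(M^h_{s_j})_j$ and then to $M^h$, give
$$\mathbb E\Big(\sum_jM^h(I_j)^2\Big)^2\le C\,\mathbb E\sup_t|M_t^h|^4\le C\,\mathbb E\langle M^h\rangle_T^2\le C\|h\|_4^4.$$
The boundary terms are at most $2Q(h,h)$. This proves (a).

(b) By (8) and $W\ge\lambda_0$,
$$\lambda_0\int_0^T\mathbb E\phi_s^2\,ds\le\mathbb E\sum_{j=1}^\ell\phi_{s_j}^2\le\mathbb E|\Phi(h)|^2\le\chi\|h\|^2.$$
Independently of $X$, the interval $[s,t)$ contains no base cut with probability $e^{-\lambda_0(t-s)}$. The Itô isometry therefore gives
$$\mathbb E\big(\Phi_{j(s)}(h)-\phi_s\big)^2\le\int_s^Te^{-\lambda_0(t-s)}\,\mathbb E|\Lambda_t^{1/2}\nabla h_t|^2\,dt.$$
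The integral of the right side over $s$ is at most $\|h\|^2/\lambda_0$. By (10), $\phi_s$ is orthogonal to $\Phi_{j(s)}(h)-\phi_s$, which gives the second bound.

(c) Let $\Xi_s$ be the length of the piece containing $s$ when only base cuts are used. It is independent of $(X,N)$, and $\mathbb E\Xi_s\le2/\lambda_0$. Cauchy–Schwarz on each $I_j$ gives
$$|\Psi(u)|^2\le u_T^2+4\Big\{u_0^2+2\sum_{j=1}^\ell u_{s_j}^2+\sum_jM^u(I_j)^2+v_+^2\int_0^T\Xi_su_s^2\,ds\Big\}.$$
Every cut is a base cut or one of the $N$ uniform points. So the first sum has conditional mean at most $(\lambda_0+N/T)\int\mathbb Eu_s^2\,ds$. By the conditional form of (7), the second sum has conditional mean $\mathbb E\langle M^u\rangle_T$. The last term has conditional mean at most $(2v_+^2/\lambda_0)\int\mathbb Eu_s^2\,ds$, and $v_+^2/\lambda_0\le2\omega\lambda$. This proves the conditional bound. The unconditional bound follows from $\mathbb EN\le2\lambda T$. ∎

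### 4.2 Proof of Theorem 1

We begin with the fluctuation of one block.

**Lemma 3.** *If $|f|\le L$ and $\overline S$ is an average of $m$ independent copies of $S(f,h)$, then*
$$\mathbb E\big|\overline S-\mathbb ES(f,h)\big|\le C_\omega\Big\{\frac{\|f^*-f\|\,\|h\|_4}{m^{1/4}}+\frac{\sigma\|h\|}{\sqrt{mK}}\Big\}.$$

*Proof.* We treat the two terms of (9) separately. Let $Y=\mathbf 1\{N\le K_1\}\Psi(u)\cdot\Phi(h)$. Hölder's inequality and Lemma 2 give
$$\|Y\|_{L^{4/3}}\le\big(\mathbb E|\Psi(u)|^2\big)^{1/2}\big(\mathbb E|\Phi(h)|^4\big)^{1/4}\le C_\omega\|u\|\|h\|_4.$$
The von Bahr–Esseen inequality [BE65] states that $\mathbb E|\sum_iY_i|^p\le2\sum_i\mathbb E|Y_i|^p$ for independent centered variables and $1\le p\le2$. With $p=4/3$, it gives $\mathbb E|\overline Y-\mathbb EY|\le4m^{-1/4}\|Y\|_{L^{4/3}}$.

Given $(X,\Pi)$, the variable $\eta$ is the centered average of the $K-K_1\ge K/2$ independent terms $T(U_k-\lambda)f_{t_k}\Phi_{j(t_k)}(h)$. Since $|U_k-\lambda|=(v_+-v_-)/2$, Lemma 2(b) gives
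$$\mathbb E\eta^2\le\frac{TL^2(v_+-v_-)^2}{2K}\int_0^T\mathbb E\Phi_{j(s)}(h)^2\,ds\le\frac{\omega\sigma^2\|h\|^2}K.$$
The variable $\mathbf 1\{N\le K_1\}\eta$ is centered. So the average of $m$ copies has mean absolute value at most $(\mathbb E\eta^2/m)^{1/2}$. ∎

Take $\theta=2^{-k}$, with $k\ge2$ to be chosen in terms of $(\nu,\omega)$. Set
$$m=\Big\lceil C_1\Big\{\tau(\varepsilon)^4+\frac{\sigma^2}{K\varepsilon^2}\Big\}\Big\rceil,$$
where $C_1=C_1(\theta,\omega)$. Let $n_b$ be the least odd integer above $8(k+2)\mathsf H_\delta(\varepsilon)$. Condition (6) ensures $mn_b\le n$.

**Step 1: one comparison.** Let $p,\bar p\in\mathcal N_j$ be distinct. Put
$$h=\bar p-p,\qquad u=f^*-\tfrac12(p+\bar p),\qquad x_p=\|p-f^*\|,\qquad x_{\bar p}=\|\bar p-f^*\|.$$
Then $\|h\|>\varepsilon$, so $\|h\|_4\le\tau(\varepsilon)\|h\|$. For large $C_1$, the bound in Lemma 3 is at most $\frac\theta4(\|u\|\|h\|+\|h\|^2)$.

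By Markov's inequality, each block average is within $\theta(\|u\|\|h\|+\|h\|^2)$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median is within the same distance with probability at least $1-e^{-n_b/8}$.

Now $2\langle u,h\rangle=x_p^2-x_{\bar p}^2$ and $4\|u\|^2+\|h\|^2=2(x_p^2+x_{\bar p}^2)$. The second identity implies $2\|u\|\|h\|\le x_p^2+x_{\bar p}^2$ and $\|h\|^2\le2(x_p^2+x_{\bar p}^2)$. Together with Lemma 1, this shows that with probability at least $1-e^{-n_b/8}$,
$$2\widehat S\big(\tfrac12(p+\bar p),\bar p-p\big)\ge x_p^2-x_{\bar p}^2-(\gamma+5\theta)(x_p^2+x_{\bar p}^2).\tag{12}$$
When $p=\bar p$, (12) holds trivially.

**Step 2: counting comparisons.** A maximal $r/2$-separated subset of $\mathcal F\cap\mathbb B(f,r)$ covers that set at radius $r/2$. For $r\ge\varepsilon$ it has at most $e^{\mathsf H(\varepsilon)}$ points. Iterating this fact shows that every $\mathcal N_j$ is finite.

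Let $\bar f\in\mathcal N_0$ be closest to $f^*$. Then
$$A:=\|\bar f-f^*\|\le\inf_{f\in\mathcal F}\|f-f^*\|+\varepsilon.$$
If $\widehat d(f,\bar f)$ is computed at level $j$, then $\|f-\bar f\|\le2^{k+j}\varepsilon$. Hence $\mathsf p_jf\in\mathbb B(\bar f,2^{k+j+1}\varepsilon)$. After $k+2$ halvings, the part of $\mathcal F$ in this ball is covered by $e^{(k+2)\mathsf H(\varepsilon)}$ balls of radius $2^{j-1}\varepsilon$. Each of them contains at most one point of $\mathcal N_j$.

So level $j$ involves at most $e^{(k+2)\mathsf H(\varepsilon)}$ pairs $(\mathsf p_jf,\mathsf p_j\bar f)$. Since $\theta\le1/4$, at most $\log_2(2+\Delta/\varepsilon)$ levels occur. By the choice of $n_b$, (12) holds for all these pairs with probability at least $1-\delta$. We work on this event.

**Step 3: removing the rounding.** Let $f\in\mathcal N_0$ and $x=\|f-f^*\|$. Then $x\ge A$, so $\|f-\bar f\|\le2x$. Let $p$ and $\bar p$ be the roundings of $f$ and $\bar f$ used in $\widehat d(f,\bar f)$.

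At level $0$ neither point moves. At a level $j\ge1$, each moves by at most $2^j\varepsilon<2\theta\|f-\bar f\|\le4\theta x\le x$. In both cases,
$$x_p,\,x_{\bar p}\le2x,\qquad|x_p^2-x^2|\le12\theta x^2,\qquad|x_{\bar p}^2-A^2|\le12\theta x^2.$$
Provided $\gamma<1$, substitution into (12) gives
$$\widehat d(f,\bar f)\ge(1-\gamma-64\theta)\,\|f-f^*\|^2-(1+\gamma)A^2\qquad\text{for all }f\in\mathcal N_0.\tag{13}$$

**Step 4: conclusion.** Suppose $\gamma+64\theta<1$. Antisymmetry, (13) and $\|f-f^*\|\ge A$ give $\max_f\widehat d(\bar f,f)\le(2\gamma+64\theta)A^2$. By (5), $\widehat d(\widehat f,\bar f)$ obeys the same upper bound. Applying (13) to $\widehat f$ yields
$$\|\widehat f-f^*\|^2\le\frac{1+3\gamma+64\theta}{1-\gamma-64\theta}\,A^2.$$

In Scheme I, $\gamma<1$ and $(1+3\gamma)/(1-\gamma)=2\omega-1$. In Scheme II, the condition $K\ge4\mu+C$ gives $\gamma\le C_\omega e^{-C/4}$. Choosing $\theta$ small and $C$ large in terms of $(\nu,\omega)$ proves both claims. ∎

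### 4.3 Proof of Theorem 2

#### 4.3.1 Part (a)

Take $d=T=\alpha=1$, $b=0$, $\Lambda=1$, $L=2$ and $[v_-,v_+]=[1,1+\sigma/2]$. The noise level is then $\sigma$, and $\lambda=1+\sigma/4$.

Fix a nonzero smooth $\varphi\ge0$ supported in $(0,1)$, with $\varphi,|\varphi'|,|\varphi''|\le1$. The Varshamov–Gilbert lemma [Tsy09, Lemma 2.9] provides $\mathcal W\subset\{0,1\}^D$ with $|\mathcal W|\ge2^{D/8}+1$ and pairwise Hamming distances at least $D/8$.

For $p\in(0,1]$, let $X_0$ be uniform on $[0,D/p)$. Then $X_t$ is uniform modulo $D/p$ at every time. For $w\in\mathcal W$, let $\psi_w$ be the $D/p$-periodic extension of $\sum_{i=1}^Dw_i\varphi(x-i+1)$. For $w\ne w'$, we have $\mathbb E(\psi_w-\psi_{w'})^2(X_t)\asymp p$.

We construct two classes $\{f_w\}_{w\in\mathcal W}$, one for each term of the bound. Both have $\mathsf H\le\log|\mathcal W|\le D$. The theorem follows by using the class with the larger lower bound.

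**The noiseless term.** Let every running reward equal $-\lambda$, and let $g_w=1+q\psi_w$ with $0<q\le1$. The solution of (2) is
$$f_w(t,x)=e^{-\lambda(1-t)}\,\mathbb E\,g_w(x+B_{1-t}).$$
For $h=f_w-f_{w'}$ with $w\ne w'$, both $|h|$ and $|\partial_xh|$ are at most $q$. By Jensen's inequality, their second moments at each time are at most $q^2p$. Also $\mathbb Eh_1^2\gtrsim q^2p$. Therefore
$$\|h\|^2\asymp q^2p,\qquad\|h\|_4^4\le Cq^2\|h\|^2\le C_0\|h\|^4/p.$$
Choose $p=C_0/\tau^4$. Then choose $q\asymp\varepsilon/\sqrt p$ so that all pairwise distances lie in $(2\varepsilon,C\varepsilon]$. The conditions on $\tau$ and $\varepsilon$ ensure $p\le1/2$ and $q\le1$.

Let $Z\sim\mathrm{Bin}(n,p)$ count the terminal states that lie in $[0,D)$ modulo $D/p$. Condition on the paths, the observation times and any randomness of the estimator. The data then depend on at most $Z$ coordinates of $w$, so the estimator succeeds for at most $2^Z$ values of $w$. Averaging over $w$ gives
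$$1-\delta\le\frac{\mathbb E2^Z}{|\mathcal W|}\le e^{np}2^{-D/8},\qquad\delta\ge\tfrac12\Pr(Z=0)\ge\tfrac12e^{-2np}.$$
Since $D\ge8$ and $\delta\le1/8$, these inequalities imply $np\gtrsim D+\log(1/\delta)$. That is, $n\gtrsim\tau^4\{D+\log(1/\delta)\}$.

**The noise term.** Take $p=1$, $g=1$ and
$$f_w=e^{-\lambda(1-t)}\{1+q(1-t)\psi_w\},\qquad V_w=\lambda+q\,\frac{\frac12(1-t)\psi_w''-\psi_w}{1+q(1-t)\psi_w}.$$
Then $f_w$ solves (2) with potential $V_w$, and $|V_w-\lambda|\le2q$. Nonzero differences satisfy $\|h\|\asymp\|h\|_4\asymp q$, so $\tau(\cdot)\le C\le\tau$. Choose $q\asymp\varepsilon$ so that pairwise distances lie in $(2\varepsilon,C\varepsilon]$.

If $q>\sigma/16$, then $\sigma^2/(K\varepsilon^2)\lesssim1\le\tau^4$, and the first construction suffices. Otherwise, let $-R_k$ take values in $\{v_-,v_+\}$ with conditional mean $V_w$. The Bernoulli parameters lie in $[1/4,3/4]$ and differ between models by at most $8q/\sigma$. The paths have the same law in all models. Hence the data laws satisfy
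$$D_{\rm KL}(P_w\|P_{w'})\le CnK\varepsilon^2/\sigma^2.$$

The success events $E_w=\{\|\widehat f-f_w\|\le\varepsilon\}$ are disjoint, and $P_w(E_w)\ge1-\delta$. Fix $w'$. Some $w\ne w'$ has $P_{w'}(E_w)\le\delta2^{-D/8}$. By data processing,
$$D_{\rm KL}(P_w\|P_{w'})\ge(1-\delta)\log\frac{2^{D/8}}\delta-\log2\gtrsim D+\log(1/\delta).$$
Combining the last two displays gives the second term of the bound. ∎

#### 4.3.2 Part (b)

We use the standard method of matching moments. Take $T=\alpha=1$, $b=\Lambda=0$, $g=1$, and $X_0$ uniform on $\{1,\dots,m\}$. Let $\mathsf P_0\ne\mathsf P_1$ be laws on $[1,2]$ with the same first $K$ moments. For example, take the densities $1\pm P_{K+1}$, where $P_{K+1}$ is the Legendre polynomial on $[1,2]$ with supremum norm one.

Let $\mathcal F=\{f^0,f^1\}$, where $f^i_t=\int e^{-v(1-t)}\mathsf P_i(dv)$. By uniqueness of Laplace transforms, $c_K:=\|f^0-f^1\|^2/2$ is positive. It does not depend on $m$.

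Under prior $i$, draw $V(1),\dots,V(m)$ independently from $\mathsf P_i$ and interpolate smoothly. Let $-R_k\in\{1,2\}$. Then $f^*_t(x)=e^{-V(x)(1-t)}$, and
$$\|f^*-f^{1-i}\|^2-\|f^*-f^i\|^2=2c_K+2\langle f^*-f^i,f^i-f^{1-i}\rangle.$$
The inner product is an average of $m$ independent, bounded, centered variables. So the left side exceeds $c_K$ with probability $1-o(1)$ as $m\to\infty$.

The probability of any reward sequence on one trajectory is a polynomial of degree at most $K$ in $V(X_0)$. Consequently, the two priors give the same data law when the $n$ starting points are distinct. This event has probability $1-o(1)$. For one of the two priors $i$, the estimator therefore returns $f^{1-i}$ with probability at least $1/2-o(1)$. For large $m$, some realization of $V$ satisfies the claim. ∎

## 5 Discussion

With a known pre-trained model, fine-tuning admits an oracle inequality in a single Sobolev norm, for non-convex classes and degenerate diffusions. Its worst-case sample complexity is given by (6), up to the iterated logarithm. Three limitations remain.

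- The estimator (5) searches over nets and is not computationally efficient in general. It also uses the known path law to compute distances and to complete trajectories, whereas [Mou25] needs only the coefficients at the observed states. Proposition 2 avoids the search for linear features. We do not replace the regression-based algorithm of [Mou25] for general convex classes.
- Theorem 2(a) is a worst-case statement over classes with given entropy and moment ratio. A particular class may admit faster rates because the PDE smooths the reward noise.
- For fixed $K$, the best leading constant is larger than one, but we have not determined its value.

## Appendix A. Proofs of auxiliary results

### A.1 Proof of Corollary 1

Let $\mathcal J(\rho)$ be the Dudley integral of the square root of the log-covering number of $\{h\in\mathcal F-\mathcal F:\|h\|_{\mathscr E}\le\rho\}$, in the norm $\|\cdot\|_{\mathscr E}$. Put $\Gamma(\rho)=\mathcal J(\rho)+\rho\sqrt{\log(1/\delta)}$, and let $L$ be the uniform bound on the class in [Mou25].

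The radii in [Mou25] are the largest solutions of certain inequalities. These inequalities therefore fail at $\rho=2(\rho^{\rm cross}+\rho^{\rm smpl})$. Dropping nonnegative terms from them gives
$$\sqrt n\,\rho>c_1\tau_0^2\kappa\sqrt{\log K}\;\Gamma(\rho),\qquad\sqrt{nK}\,\rho^2>c_1L\,\Gamma(\rho).\tag{14}$$

Let $c_0\ge1$ be an equivalence constant between $\|\cdot\|$ and $\|\cdot\|_{\mathscr E}$, and put $\varepsilon=\rho/c_0$. The moment comparison assumption and Hölder's inequality give $\tau(\varepsilon)\lesssim\tau_0$. Also $\kappa\ge1$, $\sigma\lesssim L$ and $\Delta\lesssim L$.

Take an $r/2$-separated subset of $\mathcal F\cap\mathbb B(f,r)$ with $r\ge\varepsilon$. By convexity, shrinking it towards $f$ gives an $\varepsilon/2$-separated subset of $\mathcal F\cap\mathbb B(f,\varepsilon)$. After subtracting $f$, this set lies in the $\mathscr E$-ball of radius $\rho$ and is $\rho/(2c_0^2)$-separated in that norm. Hence
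$$\mathcal J(\rho)\ge\frac\rho{4c_0^2}\sqrt{\mathsf H(\varepsilon)}.$$
The second inequality in (14) gives $\Delta/\varepsilon\lesssim\sqrt{nK}$. Since $\delta\le1/(2\log(nK))$, it follows that $\log\log_2(2+\Delta/\varepsilon)\lesssim\log(1/\delta)$. Thus $\mathsf H_\delta(\varepsilon)\lesssim\Gamma(\rho)^2/\rho^2$. For large $c_1$, (14) now implies (6), and Theorem 1 gives the first claim.

For the constant $1+\nu$, note that the proofs of Lemmas 1–3 use no relation among the four ingredients $\big(h_0,\,h_T,\,(h_t)_{0<t<T},\,\nabla h\big)$ of $\Phi(h)$. Replace them by
$$h^\sharp=\big(h_0,\ h_T,\ (h_t/\lambda)_{0<t<T},\ \Lambda^{-1}\nabla h\big).$$
Then $\langle u,h^\sharp\rangle=\langle u,h\rangle_{\mathscr E}$, while $\|h^\sharp\|\asymp\|h\|_{\mathscr E}$ and $\|h^\sharp\|_4\asymp\|h\|_4$. So in Scheme II, the statistic $S(f,h^\sharp)$ satisfies Lemmas 1 and 3 for the inner product $\langle\cdot,\cdot\rangle_{\mathscr E}$, with larger constants. Steps 1–4 of Section 4.2 use only those two lemmas and the Hilbert structure. Running them in the $\mathscr E$-norm proves the second claim. ∎

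### A.2 Proof of Proposition 1

In (a), $\varepsilon\gtrsim(nK)^{-1/2}$ implies $\mathsf H_\delta(\varepsilon)\lesssim D_\delta$. So (6) follows from $n\gtrsim D_\delta$ and $nK\varepsilon^2\gtrsim D_\delta$. If $\sigma=0$ and $\varepsilon=\exp(-e^{cn})$, then $\mathsf H_\delta(\varepsilon)\lesssim D_\delta+cn$, and (6) holds for small $c$.

In (b), $\mathsf H_\delta(\varepsilon)\lesssim\varepsilon^{-\beta}$. So (6) follows from
$$n\gtrsim\varepsilon^{-\beta-\xi}+K^{-1}\varepsilon^{-\beta-2}.$$
For optimality, take $\varepsilon$ small and apply Theorem 2(a) with $\sigma=1$, $D=\lceil\varepsilon^{-\beta}\rceil$ and $\tau^2=\max(C^2,c\,\varepsilon^{-\xi/2})$. The resulting class has diameter $O(\varepsilon)$, so it satisfies the assumed bounds on $\mathsf H$ and $\tau$ at every scale. The theorem shows that the displayed condition is necessary up to a constant. ∎

### A.3 Proof of Proposition 2

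Condition on $f^{(k)}$, and put $u=f^*-f^{(k)}$. We argue as in Step 1 of Section 4.2. By Lemma 3 and the condition on $m$, each $\widehat S(f^{(k)},e_i)$ is within
$$\nu\|u\|/\sqrt D+C\sigma/\sqrt{mK}$$
of $\mathbb ES(f^{(k)},e_i)$, except with probability $e^{-n_b/8}$. A union bound covers all $DI$ medians.

By Lemma 1 and linearity in $h$, the vector of biases has Euclidean norm at most $\gamma\|u\|$. The point $f^{(k)}+\sum_i\langle u,e_i\rangle e_i$ is the projection of $f^*$ onto the span, and its projection onto $\mathcal F$ is $\bar f$. Projection is non-expansive, so
$$\|f^{(k+1)}-\bar f\|\le\bar\gamma\big(\|f^{(k)}-\bar f\|+\|\bar f-f^*\|\big)+C\sigma\sqrt{D/(mK)}.$$
Iterating gives the claim. ∎

### A.4 Proof of Proposition 3

Fix $\widehat f$. The martingale $\widehat Z_{t\wedge\zeta}$ is bounded by $2\mathsf R$. By Girsanov's theorem, the controlled law is $\widehat{\mathbb P}=\widehat Z_\zeta\,\mathbb P$; we write $\widehat{\mathbb E}$ for its expectation.

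By (3), $d\log f^*_t=(V_t-\frac12|z_t^*|^2)\,dt+z_t^{*\top}dB_t$. Take expectations under $\widehat{\mathbb P}$, subtract the KL cost $\frac12\widehat{\mathbb E}\int_0^\zeta|\widehat z_t|^2dt$, and complete the square. This gives
$$J(\widehat\pi)/\alpha=\mathbb E\log f^*_0-\mathcal K-\tfrac12\widehat{\mathbb E}\int_\zeta^T|z^*_t|^2dt,\qquad\mathcal K:=\tfrac12\widehat{\mathbb E}\int_0^\zeta|\widehat z_t-z^*_t|^2dt.$$
The same computation gives $J(\pi^*)=\alpha\,\mathbb E\log f_0^*$. Therefore
$$J(\pi^*)-J(\widehat\pi)\le\alpha\big\{\mathcal K+\tfrac12G^2T\,\widehat{\mathbb P}(\zeta<T)\big\}.$$

The density process of the optimal policy is $Z^*_t=e^{-\int_0^tV_sds}f^*_t/f^*_0\le\mathsf R$. Put $\varrho=\widehat Z_\zeta/Z_\zeta^*$. Then $\widehat{\mathbb E}\log\varrho=\mathcal K$ and $\widehat{\mathbb E}[1/\varrho]=1$, and $\varrho\ge2$ on $\{\zeta<T\}$. The function $\log x-1+1/x$ is nonnegative, and it exceeds $1/6$ for $x\ge2$. Hence $\widehat{\mathbb P}(\zeta<T)\le6\mathcal K$, and the gap is at most $\alpha(1+3G^2T)\mathcal K$.

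Finally, since $f^*\ge f_-$,
$$|\widehat z-z^*|\le f_-^{-1}\big\{|\Lambda^{1/2}\nabla(\widehat f-f^*)|+G\,|\widehat f-f^*|\big\}.$$
Using $d\widehat{\mathbb P}/d\mathbb P\le2\mathsf R$ and Cauchy–Schwarz, we obtain $\mathcal K\le\mathsf R\,f_-^{-2}(1+G^2/\lambda)\|\widehat f-f^*\|^2$. ∎
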